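\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\Cb}{\overline C}
\newcommand{\Sp}{\Sigma_{\mathrm{post}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Sharp Spectral Uncertainty Bounds for Log-Concave
Bayesian M/EEG Inverse Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Gaussian source prior, the posterior uncertainty of magneto- and
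electroencephalographic (M/EEG) source reconstruction is determined by the
standardized lead field, and its null directions keep their prior variance.
Convex penalties and hard constraints lead instead to log-concave priors.
These couple visible and null directions, so a nonlinear estimator can learn
about directions that the sensors do not see. We determine how much it can learn.

Let $d$ be the sum of the Gaussian variance-reduction fractions, which is at
most the number of sensors. For every log-concave prior, lead field and noise
level, the Gaussian formula exceeds the expected posterior variance of
\emph{every linear functional} by a factor of at most $K(1+d)$, where $K$ is
universal. More generally, the $j$th largest such factor is at most $K(1+d/j)$.
The bounds do not depend on the number of sources or on the smoothness of the
prior, and their order is attained for every $j$.

For exponential, Laplace and group-Laplace priors, we prove the stronger bound
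that the excesses of all these factors over one sum to at most $d$. A geometric
consequence is that codimension-$j$ projections of a convex body in $\R^n$ with
identity covariance have at most $(K_0n/j)^{j/2}$ times its volume, an order
attained by the cube.
\end{abstract}

\section{Introduction}

In distributed M/EEG source imaging, the signals at $M$ sensors depend on the
amplitudes of $N\gg M$ candidate sources through
\begin{equation}
  y=Lx+\varepsilon, \label{eq:forward}
\end{equation}
where $L$ is the lead field and $\varepsilon$ is noise \cite{Hamalainen}.
Huseynov and Haufe \cite{HH} analyze this model under a Gaussian prior. Each
likelihood-visible direction loses a fraction $\rho_i$ of its prior variance,
and each likelihood-null direction loses none. This tells the experimenter
which uncertainty can be reduced by more precise measurements and which cannot.

That conclusion uses the prior independence of the visible and null
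coordinates. Many source models lack this property. Examples are minimum-current
and mixed-norm models \cite{Uutela,Gramfort}, sparse basis-field expansions
\cite{Haufe}, total variation, and sign or amplitude constraints. All correspond
to log-concave priors. Their effect can be large: with $r$ precise measurements
of nonnegative sources, a likelihood-null variance can shrink by the factor
$r+1$ (Section~\ref{sec:sharp}). The question is whether the Gaussian spectrum
still limits what any estimator can learn about a given source or region.

Spectral methods for Bayesian inversion \cite{Spantini,Zahm} approximate the
posterior using its informed directions, but do not give such a limit. The van
Trees inequality \cite{VanTrees} gives one when the prior has moderate Fisher
information, but hard constraints can make that information infinite. Entropic
versions for log-concave priors \cite{Aras} control an average over directions.
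The recently proved Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}),
combined with \cite{KO}, controls every direction, but loses a factor
proportional to the largest signal-to-noise ratio. That ratio is about
$8\times10^5$ in the dense model of \cite{HH}. Classical projection estimates
of Rogers--Shephard type \cite{RS} are uniform in the noise level and lose a
factor of order $r^2$. For worst-case risk over symmetric convex sets, linear
estimators of a functional are optimal up to a constant \cite{Donoho,FP}. The
nonnegative example shows that this has no Bayesian counterpart.

We find the correct factor. Let $\omega_1\ge\omega_2\ge\cdots\ge1$ be the
eigenvalues of the Gaussian posterior covariance relative to the expected
exact posterior covariance, and put $d=\sum_i\rho_i$. Our main result,
Theorem~\ref{thm:main}, states that every log-concave prior satisfies
\begin{equation}
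  \omega_j\le(\omega_1\cdots\omega_j)^{1/j}\le K\Bigl(1+\frac dj\Bigr)
  \qquad\text{for all }j. \label{eq:main}
\end{equation}
To our knowledge, even the noiseless bound $\omega_1=O(r)$ is new.

The proof builds on two recent advances in convex geometry. One is the tensor
estimate in OpenAI's proof of the logarithmic Brunn--Minkowski conjecture
\cite{OpenAI}. Liu, Sun and Xiong \cite{LSX} carried that method to centered
measures, and Kolesnikov \cite{Kol} obtained a related variance inequality.
The other is the thin-shell theorem \cite{KL,CK}. We add a form of the tensor
estimate that depends on effective dimension, and an argument with exponential
tilts that converts it into a bound on posterior concentration.

The contributions are threefold. First, we prove \eqref{eq:main} and show that
its order is optimal for each $j$. Second, we bound the mean height of the
conditional density of any log-concave pair, which gives the optimal order for
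projections of isotropic convex bodies. Third, for exponential, Laplace and
group-Laplace priors we prove $\sum_j(\omega_j-1)\le d$, with the best constant
for this class.

\section{Bayesian M/EEG source model with a log-concave prior}

\subsection{Linear forward model and standardization}

In \eqref{eq:forward}, let $\varepsilon\sim\mathcal N(0,\Sigma_\lambda)$ be
independent of $x$, with $\Sigma_\lambda\succ0$. The prior is
\emph{log-concave}: on the affine hull of its support it has a density
$e^{-U}$, where $U$ is convex and may equal $+\infty$. We subtract its mean and
write its covariance, which need not be diagonal, as $BB^\T$ with
$B\in\R^{N\times q}$ of rank $q$. Several time samples are covered by stacking
them into one vector.

Put $x=Bz$, so that $z$ is \emph{isotropic}: $\E z=0$ and $\Cov z=I_q$. After
whitening, and keeping the names $y$ and $\varepsilon$, the model is
\begin{equation}
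  y=Az+\varepsilon,\qquad A=\Sigma_\lambda^{-1/2}LB,\qquad
  \varepsilon\sim\mathcal N(0,I_M). \label{eq:model}
\end{equation}
As in \cite{HH}, let $\kappa_1,\dots,\kappa_r$ be the positive eigenvalues of
$A^\T A$ and set $\rho_i=\kappa_i/(1+\kappa_i)$. The \emph{effective dimension} is
\[
  d=\sum_{i=1}^r\rho_i=\tr\bigl[I-(I+AA^\T)^{-1}\bigr]\le r\le M .
\]

\subsection{Gaussian and exact posterior covariances}

Define
\[
  G=(I+A^\T A)^{-1},\qquad \Sp=BGB^\T,\qquad \Cb=\E\Cov(z\mid y).
\]
Here $\Sp$ is the posterior covariance under the Gaussian prior with the same
first two moments. Under the actual prior, $G$ is the error covariance of the
best linear estimator of $z$, and $\Cb$ is that of the best estimator. Hence
$0\prec\Cb\preceq G$. The \emph{gain factors}
$\omega_1\ge\dots\ge\omega_q\ge1$ are the eigenvalues of $\Cb^{-1}G$. By
eigenvalue interlacing,
\begin{equation}
  \omega_1\cdots\omega_j
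  =\max_{F\in\R^{j\times q},\ \rank F=j}
  \frac{\det(FGF^\T)}{\det(F\Cb F^\T)} . \label{eq:variational}
\end{equation}

\subsection{Results used from the literature}

Besides the Pr\'ekopa--Leindler inequality and the log-concavity of marginals,
we use the following facts.

\begin{enumerate}
\item[(F1)] \emph{Moment map.} Let $\nu=e^{-V}dy$ be a centered probability
measure on $\R^n$. Suppose $V$ is smooth and uniformly convex, with bounded
derivatives of each order at least two. Then there is a smooth $\psi$ on $\R^n$
with bounded positive definite Hessian such that $\nabla\psi$ is a
diffeomorphism of $\R^n$ pushing $e^{-\psi}$ forward to $\nu$. See
\cite{CEK,Klartag} and, for this whole-space form, \cite[Section~3.1]{LSX}.

\item[(F2)] On a complete Riemannian manifold with a smooth positive weight,
every power of the weighted Laplacian is essentially self-adjoint on
$C_c^\infty$ \cite{Chernoff}.

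\item[(F3)] \emph{Thin shell.} An isotropic log-concave vector $X$ in $\R^j$
satisfies $\Var|X|^2\le8j$ \cite[Theorem~1.1]{CK}.

\item[(F4)] \emph{Santal\'o inequalities.} For an even log-concave $g$ on
$\R^j$ with $0<\int g<\infty$, put
$g^\circ(\theta)=\inf_\zeta e^{-\theta\cdot\zeta}/g(\zeta)$. Then
$c_0^{\,j}\le\int g\int g^\circ\le(2\pi)^j$, where $c_0>0$ is universal
\cite{AKM,KVM}.

\item[(F5)] A log-concave density on $\R$ with unit variance is at most $1$
\cite[Lemma~5.5]{LV}.
\end{enumerate}

\section{Spectral bounds on posterior uncertainty}

The argument compares two effects of tilting the prior by $e^{\theta\cdot w}$,
where $w=Fz$. If the data determine $w$ accurately, then for many $\theta$ the
tilts $\theta$ and $-\theta$ nearly cancel given the data
(Lemma~\ref{lem:lower}). If linear estimation of $w$ is inaccurate, then most
tilts have a large effect that no linear tilt of the data can undo
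(Lemma~\ref{lem:upper}). Lemma~\ref{lem:tilt} limits how far both can hold.

\subsection{Curvature estimates in moment coordinates}

Let $\nu$ and $\psi$ be as in (F1). In this subsection, expectations refer to
$\nu$, subscripts on $u,V,\psi$ denote derivatives, and repeated indices are
summed. Put
\[
  H=\nabla^2\psi\circ(\nabla\psi)^{-1},\quad P=\nabla^2V,\quad
  D_k=H_{kl}\partial_l,\quad \delta_k=-\partial_k+V_k,\quad \cA=\delta_kD_k .
\]
The operator $\delta_k$ is the adjoint of $\partial_k$, and
$\partial_k\delta_l=\delta_l\partial_k+P_{kl}$. The $D_k$ differentiate in the
arguments of $\psi$. They therefore commute, and $D_kH_{il}=\psi_{ikl}$ is
symmetric. Integration by parts against $e^{-\psi}$ gives Fathi's Stein
identity \cite{Fathi},
\begin{equation}
  \delta_lH_{il}=y_i, \label{eq:stein}
\end{equation}
so that $\cA u=y\cdot\nabla u-H_{kl}u_{kl}$.

The next lemma is not new. Its central part, (ii), is the tensor estimate of
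\cite[Lemma~6.1]{OpenAI}; see also \cite{LSX}. We include a proof to make clear
that evenness is not needed.

\begin{lemma}[Tensor estimate]\label{lem:tensor}
For $u\in C_c^\infty(\R^n)$, put $f=\cA(\cA-1)u$ and $W=H(\nabla^2u)H$. Then
\begin{enumerate}
\item[(i)] $\E[\varphi f]=\E\tr(\nabla^2\varphi\,W)$ for every smooth $\varphi$;
\item[(ii)] $\E\tr(PWH^{-1}W)\le\E f^2$;
\item[(iii)] these functions $f$ are dense in the orthogonal complement of the
affine functions in $L^2(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_i=\delta_lW_{il}$. Then $v_i=D_i(\cA-1)u$, because both sides equal
\[
  H_{ia}u_{ak}y_k-\psi_{ikl}u_{kl}-H_{ia}H_{kl}u_{akl}.
\]
Thus $f=\delta_iv_i=\delta_i\delta_lW_{il}$, which gives (i).

Applying $D_a$ to \eqref{eq:stein} gives
\begin{equation}
  H=\cA H+Q+HPH,\qquad Q_{ia}=\partial_kH_{il}\,\partial_lH_{ak}. \label{eq:AH}
\end{equation}
Define $\mathsf S_{ik}=\partial_kv_i$, $\mathsf B=H\nabla^2u$,
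$X=(\nabla^2u)H(\nabla^2u)$ and $\mathsf n=\tr(PWH^{-1}W)$. Integrating by
parts, with \eqref{eq:AH} in the last line, we obtain
\begin{align*}
  \E f^2&=\E[\tr\mathsf S^2+v^\T Pv],\\
  \E\tr(\mathsf{SB})&=\E[\partial_kW_{il}\,\partial_l\mathsf B_{ki}+\mathsf n],\\
  \E\tr\mathsf B^2=\E\tr(HX)&=\E[D_kH_{il}\,\partial_kX_{il}+\tr(QX)+\mathsf n].
\end{align*}
The integrands are invariant under linear changes of coordinates. To evaluate
them at one point, we may therefore take $H=I$ and
$\nabla^2u=\operatorname{diag}(b_i)$ there. Both $\mathsf S$ and $\mathsf B$ are
then symmetric, so $\tr\mathsf S^2\ge2\tr(\mathsf{SB})-\tr\mathsf B^2$.

For each triple $(i,k,l)$, write
\[
  t=u_{ikl},\quad c=\psi_{ikl},\quad \beta=\frac{b_i+b_k+b_l}3,\quad
  \chi=\frac{b_i^2+b_k^2+b_l^2+9\beta^2}6\ge2\beta^2 .
\]
Here $\chi$ is the average of $b_i^2+b_ib_l$ over permutations of the triple.
Summing over all triples and symmetrizing gives
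\begin{align*}
  \partial_kW_{il}\,\partial_l\mathsf B_{ki}
  &=\sum\bigl(t+c(b_i+b_l)\bigr)(t+cb_i)=\sum(t^2+3\beta tc+\chi c^2),\\
  D_kH_{il}\,\partial_kX_{il}+\tr(QX)
  &=\sum\bigl(tc(b_i+b_l)+c^2b_ib_l+c^2b_i^2\bigr)=\sum(2\beta tc+\chi c^2).
\end{align*}
Consequently,
\[
  \E f^2\ge\E\Bigl[\mathsf n+\sum(2t^2+4\beta tc+\chi c^2)\Bigr]
  \ge\E\Bigl[\mathsf n+2\sum(t+\beta c)^2\Bigr],
\]
which proves (ii).

The operator $\cA$ is the weighted Laplacian of the metric $H^{-1}$, which is
complete because $H$ is bounded. By (F2), $C_c^\infty$ is a core for $\cA^2$
and hence for $\cA(\cA-1)$. Any $g$ orthogonal to all the functions $f$ thus
lies in the kernel of $\cA(\cA-1)$. Choose $u^{(s)}\in C_c^\infty$ converging
to $g$ in graph norm. By (i),
\[
  \E\tr\bigl[(H\nabla^2u^{(s)})^2\bigr]
  =\E\bigl[u^{(s)}\cA(\cA-1)u^{(s)}\bigr]\longrightarrow0 .
\]
So $\nabla^2g=0$ as a distribution, and $g$ is affine. Conversely, every $f$ is
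orthogonal to the affine functions by (i).
\end{proof}

Gaussian noise bounds the curvature of the data distribution from above. We
use this to replace the ambient dimension by an effective one.

\begin{lemma}[Variance bound in the effective dimension]\label{lem:variance}
Let $\nu=e^{-V}dy$ be a probability measure on $\R^n$ with covariance $\Sigma$,
where $V$ is smooth with bounded derivatives of each order at least two. If
$\varphi$ is smooth and $0\preceq\nabla^2V\pm\nabla^2\varphi\preceq I$, then
\[
  \min_{\ell\text{ affine}}\E(\varphi-\ell)^2\le\frac{25}4\tr(I-\Sigma^{-1}).
\]
\end{lemma}

\begin{proof}
Replacing $(V,\varphi)$ by $((1-s)V+s|y|^2/2,\,(1-s)\varphi)$ and normalizing
preserves the hypotheses. Both sides converge as $s\downarrow0$. After a
translation, we may therefore assume the setting of (F1).

Put $R=I-P$ and $\Phi=\nabla^2\varphi$. Since $-P\preceq\Phi\preceq P$ and
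$-R\preceq\Phi\preceq R$, there are contractions $\Gamma_1,\Gamma_2$ with
$\Phi=P^{1/2}\Gamma_1P^{1/2}=R^{1/2}\Gamma_2R^{1/2}$. The matrix $\Phi$ is the
symmetric part of
\[
  R\Phi(I+P)+P\Phi P=(PR)^{1/2}\,\Gamma\,P^{1/2},\qquad
  \Gamma=R^{1/2}\Gamma_1(I+P)+P^{1/2}\Gamma_2(PR)^{1/2},
\]
and $\|\Gamma\|\le2+\frac12$. For symmetric $W$, it follows that
\[
  |\tr(\Phi W)|\le\tfrac52\,\|H^{1/2}(PR)^{1/2}\|_{\mathrm F}\,
  \|P^{1/2}WH^{-1/2}\|_{\mathrm F}.
\]
Parts (i) and (ii) of Lemma~\ref{lem:tensor} give
$(\E\varphi f)^2\le\frac{25}4\E\tr(HPR)\,\E f^2$. By part (iii), it remains to
bound $\E\tr(HPR)$.

Testing \eqref{eq:stein} against $y$ and $\nabla V$ gives $\E H=\Sigma$ and
$\E HP=I$. Therefore
\[
  0\le\E\tr\bigl[(P-\Sigma^{-1})H(P-\Sigma^{-1})\bigr]=\E\tr(PHP)-\tr\Sigma^{-1},
\]
and $\E\tr(HPR)=n-\E\tr(PHP)\le\tr(I-\Sigma^{-1})$.
\end{proof}

\subsection{Posterior concentration in a prescribed subspace}\label{sec:tilts}

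In this subsection, $z$ in \eqref{eq:model} has a log-concave density with
compact support $\Omega\subset\R^q$, and need not be isotropic. Let $D\ge0$ satisfy
\begin{equation}
  \tr\bigl[I-(I+A\widetilde\Sigma A^\T)^{-1}\bigr]\le D \label{eq:D}
\end{equation}
whenever $\widetilde\Sigma$ is the covariance of a probability measure on
$\Omega$. The value $D=\rank A$ is always allowed. The condition is invariant
under translation, so we take $\E z=0$.

Fix $F\in\R^{j\times q}$ of rank $j$. Put $w=Fz$, and let $f(y,w)$ now denote
the joint log-concave density. Define
\begin{equation}
  p=\int\sup_wf(y,w)\,dy,\qquad
  S=\Cov(w)-\Cov(w,y)\Cov(y)^{-1}\Cov(y,w). \label{eq:pS}
\end{equation}
Thus $p$ is the expected height of the posterior density of $w$, and $S$ is the
error covariance of its best linear estimator.

For $\theta\in\R^j$, set
\begin{align*}
  e^{-V_\theta(y)}&=\int e^{\theta\cdot w}f(y,w)\,dw,&
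  Z(\theta)&=\int e^{-(V_\theta+V_{-\theta})/2}\,dy,\\
  \Lambda(\theta)&=\min_{a\in\R^M}\log\E e^{\theta\cdot w+a\cdot y},&
  \Xi(\theta)&=\Lambda(\theta)+\Lambda(-\theta).
\end{align*}
The minimized function is smooth, jointly convex, and uniformly convex in $a$.
Hence $\Lambda$ is smooth and convex. Centering gives $\Lambda\ge\Lambda(0)=0$,
and the Cauchy--Schwarz inequality gives $Z\ge1$.

\begin{lemma}[Comparison of tilts]\label{lem:tilt}
For all $\theta$ and $0\le t\le\frac12$,
\[
  \Xi(t\theta)\le2\log Z(\theta)+25Dt^2 .
\]
\end{lemma}

\begin{proof}
Let $\pi_{\theta,y}$ be the posterior of $z$ tilted by $e^{\theta\cdot Fz}$,
with mean $m_\theta(y)$ and covariance $C_\theta(y)$. The function $V_\theta$ is
convex, and
\[
  \nabla V_\theta=y-Am_\theta,\qquad
  \nabla^2V_\theta=I-AC_\theta A^\T\preceq I .
\]
Its higher derivatives are, up to sign, cumulants of $Az$. They are bounded
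because $\Omega$ is compact. Put
\[
  \varphi=\frac{V_{-\theta}-V_\theta}2,\qquad
  U_t=\frac{1+t}2V_\theta+\frac{1-t}2V_{-\theta}=U_0-t\varphi,\qquad
  J(t)=\min_a\log\int e^{-U_t+a\cdot y}dy .
\]
Since $U_t-|y|^2/2$ grows at most linearly, there is a unique minimizer $a(t)$,
and it is smooth in $t$. Let $\nu_t\propto e^{-U_t+a(t)\cdot y}$. Implicit
differentiation identifies $J''(t)$ with a Schur complement in the covariance
of $(\varphi,y)$, that is,
\[
  J''(t)=\min_{\ell\text{ affine}}\E_{\nu_t}(\varphi-\ell)^2 .
\]
For $|t|\le\frac12$, the Hessians of $U_t\pm\varphi/2=U_{t\mp1/2}$ lie between
$0$ and $I$. Lemma~\ref{lem:variance}, applied to $\varphi/2$, gives
$J''(t)\le25\tr(I-\Cov(\nu_t)^{-1})$.

To bound this trace, let $m_*$ and $C_*$ be the averages of $m_{\pm\theta}$ and
$C_{\pm\theta}$ with weights $(1\pm t)/2$. The gradient of the potential of
$\nu_t$ is $s=y-Am_*-a(t)$. Integration by parts under $\nu_t$ gives
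$\Cov(s,y)=I$ and $\Cov(s,Am_*)=A(\E C_*)A^\T$. Hence
\[
  \Cov(\nu_t)=I+A(\E C_*+\Cov m_*)A^\T\preceq I+A\widetilde\Sigma A^\T,
\]
where $\widetilde\Sigma$ is the covariance of the mixture
$\int\bigl(\frac{1+t}2\pi_{\theta,y}+\frac{1-t}2\pi_{-\theta,y}\bigr)\nu_t(dy)$.
This mixture is supported on $\Omega$, so \eqref{eq:D} gives $J''\le25D$. Thus
\[
  J(t)+J(-t)\le2J(0)+25Dt^2 .
\]
Finally, $J(0)\le\log Z(\theta)$. H\"older's inequality gives
$V_{\pm t\theta}\ge U_{\pm t}$, and therefore $\Lambda(\pm t\theta)\le J(\pm t)$.
\end{proof}

\begin{lemma}[Tilts and posterior height]\label{lem:lower}
We have $\int Z(\theta)^{-4}d\theta\ge(c_0/512)^j\,p$.
\end{lemma}

\begin{proof}
The function
\[
  g(\zeta)=\iint\sqrt{f(y,w)f(y,w+\zeta)}\,dw\,dy
\]
is even, log-concave and integrable, with $g(0)=1$. Put $f^*(y)=\sup_wf(y,w)$
and $k(y)=(\int\sqrt{f(y,w)}\,dw)^2$. Then $\int f^*=p$ and $\int k=\int g$.
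For any $y_0,y_1,w_0$, log-concavity gives
\[
  \int f\bigl(\tfrac{y_0+y_1}2,w\bigr)dw
  =2^{-j}\int f\bigl(\tfrac{y_0+y_1}2,\tfrac{w_0+w}2\bigr)dw
  \ge2^{-j}\sqrt{f(y_0,w_0)\,k(y_1)} .
\]
Taking the supremum over $w_0$ and applying the Pr\'ekopa--Leindler inequality
in $y$, we obtain
\begin{equation}
  p\int g\le4^j. \label{eq:RS}
\end{equation}

Next,
\[
  Z(\theta)=\int\Bigl(\iint e^{\theta\cdot\zeta}f(y,w)f(y,w+\zeta)\,dw\,d\zeta\Bigr)^{1/2}dy .
\]
The product of the two densities is at most $f^*(y)$ times its square root.
The Cauchy--Schwarz inequality in $y$ thus gives
\[
  Z(\theta)^2\le p\int e^{\theta\cdot\zeta}g(\zeta)\,d\zeta
  \le p\,g^\circ(2\theta)^{-1/2}\int\sqrt g
  \le8^j\,g^\circ(2\theta)^{-1/2}.
\]
The last step uses $\sqrt{g(\zeta)}\le g(\zeta/2)$ and \eqref{eq:RS}. By (F4)
and \eqref{eq:RS} again,
\[
  \int Z^{-4}\ge128^{-j}\int g^\circ\ge\frac{(c_0/128)^j}{\int g}
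  \ge(c_0/512)^j\,p. \qedhere
\]
\end{proof}

The next proof adapts the log-Laplace method of Eldan and Klartag \cite{EK} and
of Klartag and E.~Milman \cite{KEM} to tilts that keep the mean of the data fixed.

\begin{lemma}[Tilts and linear error]\label{lem:upper}
We have $\int e^{-\Xi}\le(6\pi e^2)^{j/2}(\det S)^{-1/2}$.
\end{lemma}

\begin{proof}
Tilt the law of $(y,w)$ by $e^{\theta\cdot w+a\cdot y}$, where $a$ is the
minimizer defining $\Lambda(\theta)$. Under this log-concave law, let $\eta$ be
the residual of the affine regression of $w$ on $y$, and put $S_\theta=\Cov\eta$.
Implicit differentiation gives $\nabla^2\Lambda(\theta)=S_\theta$, with $S_0=S$.
It also shows that, along $s\mapsto s\theta$, the derivative of the log-density
is $\theta\cdot\eta$.

The residual is orthogonal to affine functions of $y$, so the change in the
regression coefficients does not affect the derivative of $S_{s\theta}$. With
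expectations under the law indexed by $s\theta$,
\[
  \Bigl|\frac d{ds}\log\det S_{s\theta}\Bigr|
  =\Bigl|\E\bigl[|S_{s\theta}^{-1/2}\eta|^2\,\theta\cdot\eta\bigr]\Bigr|
  \le\sqrt{8j\,\theta^\T S_{s\theta}\theta},
\]
by (F3) and Cauchy--Schwarz. Integration over $s\in[0,1]$ gives
\[
  \log\frac{\det S}{\det S_\theta}
  \le\sqrt{8j\,\theta\cdot\nabla\Lambda(\theta)}
  \le2j+\theta\cdot\nabla\Xi(\theta).
\]

Let $\Xi^*$ be the Legendre transform of $\Xi$. We have
$\nabla^2\Xi(\theta)\succeq S_\theta$ and
$\Xi^*(\nabla\Xi(\theta))\le\theta\cdot\nabla\Xi(\theta)$. Convexity gives
$2\theta\cdot\nabla\Xi(\theta)\le\Xi(3\theta)$. Changing variables through the
injective map $\nabla\Xi$, we find
\[
  \int e^{-\Xi^*}\ge\int e^{-\theta\cdot\nabla\Xi(\theta)}\det S_\theta\,d\theta
  \ge e^{-2j}\det S\int e^{-\Xi(3\theta)}d\theta
  =\frac{\det S}{(3e^2)^j}\int e^{-\Xi}.
\]
The even convex function $\Xi$ has a unique minimizer, so $e^{-\Xi}$ is
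integrable. Multiply by $\int e^{-\Xi}$ and use the upper bound in (F4).
\end{proof}

\begin{theorem}[Height of the posterior density]\label{thm:height}
There is a universal constant $K_0$ such that, under \eqref{eq:D},
\[
  p\le\bigl[K_0(1+D/j)\bigr]^{j/2}(\det S)^{-1/2},\qquad
  \det\E\Cov(w\mid y)\ge\frac{\det S}{[2\pi eK_0(1+D/j)]^j}.
\]
\end{theorem}

\begin{proof}
Take $t=\frac12(1+D/j)^{-1/2}$, so that $25Dt^2\le25j/4$. By
Lemma~\ref{lem:tilt},
\[
  Z(\theta)^{-4}\le Z(\theta)^{-2}\le e^{25j/4}e^{-\Xi(t\theta)} .
\]
Integrating and applying Lemmas~\ref{lem:lower} and~\ref{lem:upper} gives
\[
  (c_0/512)^j\,p\le e^{25j/4}\,t^{-j}(6\pi e^2)^{j/2}(\det S)^{-1/2},
\]
which is the first claim.

Gaussians maximize entropy at fixed covariance. Hence a density on $\R^j$ with
covariance $C$ has supremum at least $(2\pi e)^{-j/2}(\det C)^{-1/2}$. This
expression is convex in $C$, so Jensen's inequality gives
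$p\ge(2\pi e)^{-j/2}(\det\E\Cov(w\mid y))^{-1/2}$. The second claim follows.
\end{proof}

\subsection{Source-space posterior covariance bounds}

We return to an arbitrary isotropic log-concave $z$. Conditioning on a convex
event of probability at least $\frac12$ makes $D$ comparable to $d$.

\begin{theorem}[Spectral bound for every log-concave prior]\label{thm:main}
There is a universal constant $K$ such that, for every log-concave prior,
every lead field, every $\Sigma_\lambda\succ0$ and every $1\le j\le q$,
\[
  \omega_j\le(\omega_1\cdots\omega_j)^{1/j}\le K\Bigl(1+\frac dj\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\Pi$ project onto the left singular vectors of $A$ with $\kappa_i>1$. Then
\[
  \rank\Pi\le2d,\qquad \E|(I-\Pi)Az|^2=\sum_{\kappa_i\le1}\kappa_i\le2d .
\]
By Markov's inequality, the compact convex set
\[
  \Omega_0=\{z:\ |(I-\Pi)Az|^2\le8d,\ |z|^2\le4q\}
\]
has prior probability at least $\frac12$. Let $z'$ have the prior conditioned
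on $\Omega_0$. It is log-concave. Let $G'$ and $\Cb'$ be its linear and optimal
error covariances in \eqref{eq:model}.

Suppose $\widetilde\Sigma$ is the covariance of a law on $\Omega_0$, and put
$X=A\widetilde\Sigma A^\T$. The matrix $I-(I+X)^{-1}$ is at most $I$ and at
most $X$. Its trace is therefore at most $\rank\Pi+\tr[(I-\Pi)X]\le10d$. So
$z'$ satisfies \eqref{eq:D} with $D=10d$.

By (F5), the marginal of $z'$ along any unit vector has density at most $2$,
and hence variance at least $1/48$. Consequently,
\[
  G'=\bigl(\Cov(z')^{-1}+A^\T A\bigr)^{-1}\succeq G/48 .
\]
Also, with $m(y)=\E[z\mid y]$, optimality of the posterior mean of $z'$ gives
\[
  \Cb\succeq\tfrac12\,\E\bigl[(z-m(y))(z-m(y))^\T\mid z\in\Omega_0\bigr]
  \succeq\tfrac12\Cb' .
\]
Apply Theorem~\ref{thm:height} to $w=Fz'$, for which $S=FG'F^\T$. This yields
\[
  \frac{\det(FGF^\T)}{\det(F\Cb F^\T)}
  \le96^j\,\frac{\det(FG'F^\T)}{\det(F\Cb'F^\T)}
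  \le\bigl[192\pi eK_0(1+10d/j)\bigr]^j .
\]
The theorem follows from \eqref{eq:variational}.
\end{proof}

\begin{corollary}[Source-space and likelihood-null uncertainty]\label{cor:source}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(i)] $\Sp/[K(1+d)]\preceq\E\Cov(x\mid y)\preceq\Sp$.
\item[(ii)] If $\sigma_1\ge\dots\ge\sigma_q$ are the positive eigenvalues of
$\Sp$, every estimator $\widehat x$ satisfies
\[
  \E|\widehat x(y)-x|^2\ge\frac1K\sum_{j=1}^q\frac j{j+d}\,\sigma_j .
\]
\item[(iii)] If $V_0\in\R^{q\times j}$ has orthonormal columns and $AV_0=0$,
the mean retained variance satisfies
\[
  \frac1j\tr(V_0^\T\Cb V_0)\ge\frac1K\,\frac j{j+d}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the case $j=1$, mapped through $B$. For (ii), the error is at least
$\tr(B\Cb B^\T)$. This is the trace of the product of $G^{-1/2}\Cb G^{-1/2}$
and $G^{1/2}B^\T BG^{1/2}$, whose eigenvalues are $1/\omega_j$ and $\sigma_j$.
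It is therefore at least $\sum_j\sigma_j/\omega_j$. For (iii), use
$V_0^\T GV_0=I$, \eqref{eq:variational} and the arithmetic--geometric mean
inequality.
\end{proof}

\subsection{Noiseless measurements and projections of convex bodies}

\begin{theorem}[Arbitrary log-concave pairs]\label{thm:pair}
For every log-concave probability density $f(y,w)$ on $\R^r\times\R^j$, both
conclusions of Theorem~\ref{thm:height} hold with $D=r$, where $p$ and $S$ are
defined by \eqref{eq:pS}.

In particular, suppose the uniform law on a convex body $\mathcal K\subset\R^n$
has identity covariance. Then its orthogonal projection onto any subspace $E$
of codimension $j$ satisfies
\begin{equation}
  \operatorname{vol}_{n-j}(P_E\mathcal K)
  \le(K_0\,n/j)^{j/2}\operatorname{vol}_n(\mathcal K). \label{eq:projection}
\end{equation}
\end{theorem}

\begin{proof}
Set $f=0$ outside the interior of its support. This leaves $p$ unchanged and
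makes $f$ lower semicontinuous. If the support is compact, apply
Theorem~\ref{thm:height} to $z=(y,w)$ and the observation $sy+\varepsilon$,
with $D=r$. Dividing the observation by $s$ changes neither $p$ nor $S$. As
$s\to\infty$, the density $f_s$ of $(y+\varepsilon/s,w)$ satisfies
$\liminf f_s\ge f$, and its covariance converges. Fatou's lemma gives the bound
on $p$.

For unbounded support, condition on growing open balls and use monotone
convergence. The determinant bound follows from the bound on $p$ as before.
For the uniform law on $\mathcal K$, take $y\in E$ and $w\in E^\perp$. Then
$S=I$, and $p$ is the ratio of the two volumes.
\end{proof}

\begin{remark}
For $j=1$, Cauchy's surface area formula gives the order $\sqrt n$ on average
over directions, and the Rogers--Shephard inequality gives the order $n$ in
each direction. Inequality \eqref{eq:projection} gives $\sqrt n$ in each
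direction. Theorem~\ref{thm:pair} also extends \eqref{eq:main} to arbitrary
log-concave noise, with $M$ in place of $d$.
\end{remark}

\subsection{The exact constant for Laplace-type priors}

A \emph{cone block} is a vector $(t,u)\in\R\times\R^k$, $k\ge0$, with density
proportional to $e^{-t}\mathbf 1_{\{t>|u|\}}$. Its covariance is $(k+1)I$. For
$k=0$ it is an exponential variable. For $k\ge1$, the marginal of $u$ has
density proportional to $e^{-|u|}$. Affine images of independent cone blocks
therefore include exponential, Laplace and group-Laplace priors, placed either
on the sources or on the coefficients of a basis-field expansion.

\begin{theorem}[Total gain]\label{thm:exact}
If the prior is an affine image of independent cone blocks and Gaussian
variables, then
\[
  \sum_{j=1}^q(\omega_j-1)\le d .
\]
In particular, Theorem~\ref{thm:main} and Corollary~\ref{cor:source} hold with
$K=1$.
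\end{theorem}

\begin{proof}
Let $z^0$ be the standardized vector of blocks and Gaussian variables. Then
$z=Oz^0$ with $OO^\T=I$. Passing from $z$ to $z^0$ leaves $d$ unchanged. By
interlacing, it cannot decrease $\sum(\omega_j-1)$. We may thus assume $z=z^0$.

Put $m(y)=\E[z\mid y]$, and regard $\xi=\Cb^{-1/2}(z-m(y))$ as a function of
$(z,\varepsilon)$. Its Jacobian
\[
  \Cb^{-1/2}\bigl[\,I-\nabla m\,A,\ \ -\nabla m\,\bigr],
  \qquad \nabla m=\Cov(z\mid y)A^\T,
\]
depends only on $y$. Since $\E[\xi\mid y]=0$, every first partial derivative of
$\xi\xi^\T$ has mean zero. The posterior density is at most a constant times
$e^{|y|^2/2}$ times the prior density, which has exponential tails. Posterior
moments therefore grow polynomially in $y$. This justifies the integrations by
parts below.

Let $\mathcal G$ be the mean Jacobian. Then
$\mathcal G\binom{I}{-A}=\Cb^{-1/2}$, and $\binom{I}{-A}G^{1/2}$ has
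orthonormal columns. Hence
\[
  \sum_j\omega_j=\|\Cb^{-1/2}G^{1/2}\|_{\mathrm F}^2\le\|\mathcal G\|_{\mathrm F}^2 .
\]
The noise columns of $\mathcal G$ contribute $\tr(A\Cb A^\T)\le\tr(AGA^\T)=d$.
A Gaussian source coordinate contributes $|\E z_i\xi|^2\le1$, because
$\E\xi\xi^\T=I$. It remains to show that a cone block contributes at most its
dimension.

In the block's original coordinates, put $g_0=\E\partial_t\xi$ and
$g_i=\E\partial_{u_i}\xi$. Its contribution is $(k+1)\sum_{i=0}^k|g_i|^2$. Let
$\E_0$ denote expectation with $t$ replaced by $|u|$, and put $n_i=u_i/|u|$.
Integration by parts gives
\[
  \E\partial_th=\E h-\E_0h,\qquad \E\partial_{u_i}h=\E_0[n_ih].
\]
Taking $h=\xi$ and $h=\xi\xi^\T$, we obtain
\[
  \E_0\xi=-g_0,\qquad \E_0[n_i\xi]=g_i,\qquad
  \E_0\xi\xi^\T=I,\qquad \E_0[n_i\xi\xi^\T]=0 .
\]
Since $(\sum_{i\ge1}n_i\,g_i\cdot\xi)^2\le\sum_{i\ge1}(g_i\cdot\xi)^2$,
expanding the square gives
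\[
  0\le\E_0\Bigl(1+g_0\cdot\xi-\sum_{i\ge1}n_i\,g_i\cdot\xi\Bigr)^2
  \le1-\sum_{i=0}^k|g_i|^2 .
\]
Thus $\sum_j\omega_j\le q+d$. As all $\omega_i\ge1$, the arithmetic mean of the
largest $j$ factors is at most $1+d/j$, and so is their geometric mean.
\end{proof}

\section{Examples}

\subsection{Attainment of the bounds}\label{sec:sharp}

Take $j$ groups of $b$ independent standard exponential sources. Measure an
orthonormal basis of the within-group contrasts, so that $r=j(b-1)$. The
likelihood-null space is spanned by the $j$ normalized group sums, and the
Gaussian formula assigns each of them variance $1$.

Within a group, the minimum is exponential with rate $b$ and is independent of
the contrasts. The normalized sum equals $\sqrt b$ times this minimum plus a
function of the contrasts. Its conditional variance is therefore $1/b$. As the
noise vanishes, martingale convergence gives $\liminf\omega_j\ge b$, while
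$d\to r$. Together with Theorem~\ref{thm:exact}, this shows that
\[
  \omega_1,\dots,\omega_j\longrightarrow1+\frac rj .
\]
So the constant in Theorem~\ref{thm:exact} is optimal. For general $j\le r$,
take $b=1+\lfloor r/j\rfloor$ and use the remaining sensors on separate sources.
For $j>r$, the bound $\omega_j\ge1$ already has the right order. Thus the order
in Theorem~\ref{thm:main} is optimal for all $j$ and $r$.

Similarly, projecting the cube $[-\sqrt3,\sqrt3]^{jb}$ along its $j$ group
diagonals gives the volume ratio $(b/12)^{j/2}$. This matches
\eqref{eq:projection}.

\subsection{Failure without log-concavity}

Let $z=\sqrt q\,g\,e_J$, where $g$ is standard Gaussian and $J$ is an
independent uniform index. This one-source prior is isotropic. Two noiseless
sensors with pairwise nonparallel lead-field columns determine $z$ almost
surely. The Gaussian formula nevertheless assigns unit variance to $q-2$
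directions. No bound of the form \eqref{eq:main} holds for arbitrary priors.

\subsection{A fixed-orientation MEG model}

The dense model in \cite{HH} has $1080$ likelihood-null directions. It has
$140$ visible directions with $\kappa_i>1$ and $64$ with $\kappa_i<1$, so
$d\le140+32=172$. Replace its Gaussian prior by independent Laplace or
exponential sources with the same variances. By Theorem~\ref{thm:exact}, the
standardized null directions then retain on average at least
\[
  \frac{1080}{1080+172}>86\%
\]
of their prior variance under exact Bayesian inference. At any higher
measurement precision, they still retain at least $1080/1284>84\%$. Neither
bound requires posterior sampling.

\section{Discussion and conclusion}

Under a log-concave prior, a likelihood-null direction can be informed by the
data. The Gaussian spectrum still limits this effect. In root mean square, the
exact error bar of a source or region is shorter than the Gaussian one by at
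most a factor of order $\sqrt{1+d}$. A gain shared by $j$ directions is at most
of order $\sqrt{1+d/j}$. These limits depend only on the prior covariance, the
lead field and the noise covariance. Larger gains require a prior that is not
log-concave, such as a prior on sparse supports.

Several restrictions apply. The bounds average over data drawn from the assumed
model, and do not describe each individual data set. They do not account for
errors in the lead field or in fitted hyperparameters. The constant $K$
produced by the general proof is too large for numerical use, so that theorem
settles the order and Theorem~\ref{thm:exact} supplies the usable numbers. We
conjecture that $\sum_j(\omega_j-1)\le d$ holds for every log-concave prior,
but have proved it only for the class in Theorem~\ref{thm:exact}.

In summary, the advantage of nonlinear over linear source estimation under a
log-concave prior is governed by the single spectral quantity $d=\sum_i\rho_i$.
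Its worst-case order in the $j$th direction is $1+d/j$.

\end{document}
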